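# On the time needed to stabilize quantum spin-½ ensembles with unknown frequencies by collective feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ non-interacting quantum spin-½ systems coupled with equal strength to one continuous probe and one two-quadrature control field. The initial state and the $N$ Larmor frequencies are unknown. The measurement strength and the detector efficiency are only known to lie in fixed positive intervals. Suppose that the frequencies lie in a fixed band and are at least a known $\delta$ apart. We construct a feedback controller, of amplitude polynomial in $N$, $1/\delta$ and $1/\varepsilon$, which reaches the fully polarized state with mean infidelity at most $\varepsilon$ in time $O(\delta^{-1}\log^3(N/\varepsilon))$. We also prove that, for $\varepsilon\le1/8$, every controller needs time of order at least $1/\delta$ when $\delta$ is the smallest gap. For gaps of order $1/N$, the optimal time is therefore linear in $N$ up to logarithms, although the Hilbert space has dimension $2^N$. The same scaling holds for reaching any fixed mean polarization in $(0,1)$ when the frequencies are independent samples of a bounded density on the band. The main tool is a many-body Lyapunov operator built by a quadratic iteration.

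## I. Introduction

Quantum filtering theory [1] describes the state of a continuously observed system by a stochastic master equation. The observations can be fed back directly [2] or through an estimated state. The second approach gave global stabilization of measurement eigenstates for spin-½ [3] and spin-$J$ systems [4], and later exponential stabilization [5], [6].

Liang, Amini and Mason [7] showed that a spin-½ can still be stabilized when its initial state, its frequency and the measurement parameters are imprecisely known. Their analysis has been extended to spin-$J$ systems [8], to reduced filters [9] and to perturbed dynamics [10], [11]. Feedback cooling without a full filter is studied in [12]. These results concern the asymptotic behavior of a system of fixed dimension. They give no bound on the preparation time that is polynomial in the number of particles. For instance, the controllers of [4] and [12] leave a wrong eigenspace by driving the mean state towards the maximally mixed state. For $N$ spins, that state has overlap $2^{-N}$ with a pure target.

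A spin-$J$ system usually represents an ensemble of identical atoms that is already in its symmetric subspace. This description fails once the uncertainties of [7] are attached to each atom, so that the initial state is arbitrary and every atom has its own unknown frequency. The probe and the control both conserve the total spin. With equal frequencies, a maximally mixed ensemble can therefore never acquire a polarization of order larger than $N^{-1/2}$. It is natural to ask whether feedback can polarize an ensemble with dispersed frequencies, and how long this takes.

Neighboring questions have been studied in several communities. Ensemble control of Bloch equations [13]–[15] treats dispersed frequencies, but the dynamics is unitary and cannot purify the spins. Statistical spin fluctuations have been rectified by feedback experimentally [16]. In dynamic nuclear polarization, inhomogeneity is known to release excitations trapped by a collective coupling to a cold reservoir [17], [18]. The cooling times in [18] are obtained from moment closures and a rotating wave approximation. To our knowledge, no polynomial bound has been proved for the feedback problem.

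In this paper, we determine the optimal time up to logarithmic factors. Throughout, the spins do not interact or relax, they share the same couplings, and their frequencies lie in a fixed band.

- If the frequencies are at least a known $\delta$ apart, time $O(\delta^{-1}\log^3(N/\varepsilon))$ suffices to reach mean infidelity $\varepsilon$ (Theorem 2). The controller uses no quantum filter and needs only positive bounds on the measurement strength and efficiency. Its amplitude is polynomial in $N$, $1/\delta$ and $1/\varepsilon$.
- If moreover the signal gain is known to relative precision $1/(2N)$, the target is stabilized exponentially, in mean and almost surely (Corollary 1).
- No controller is faster than the inverse of the smallest gap, up to a constant. Reaching any fixed positive polarization from the maximally mixed state takes time of order at least $N$ (Theorem 3).
- For independent random frequencies with bounded density, any fixed mean polarization below one is reached in time $O(N\log^4N)$, again with polynomial amplitude (Proposition 1).
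- For separated frequencies and an amplitude independent of $N$, an explicit positive polarization is reached in polynomial time (Proposition 2).

The controller combines spin echoes [19], direct feedback [2] and a restart mechanism in the spirit of [4]. Refocusing pulses also appear in [14]. The main new step is the Lyapunov construction of Theorem 1. Its bookkeeping borrows from local norms in many-body normal forms [20] and from convolution-dominated matrices [21].

*Notations.* We write $\langle Z\rangle_\rho=\mathrm{Tr}(Z\rho)$ and $|Z|_\rho=\langle Z^*Z\rangle_\rho^{1/2}$, omitting $\rho$ when it is clear. The operator norm is $\|\cdot\|$ and the trace norm is $\|\cdot\|_1$. Errors between channels are measured in the norm induced by $\|\cdot\|_1$. We set $\mathcal D[L]\rho=L\rho L^*-\frac12\{L^*L,\rho\}$. A star on a map denotes its adjoint, which acts on observables.

## II. System description

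Let $N\ge2$. On $(\mathbb C^2)^{\otimes N}$, let $s_k^a=\sigma_a/2$ act on spin $k$, and put
$$s_k^\pm=s_k^x\pm is_k^y,\qquad J_a=\sum_ks_k^a,\qquad H=\sum_k\omega_ks_k^z .$$
The conditional state $\rho_t$ and the observation process $Y_t$ satisfy
$$
\begin{aligned}
d\rho_t&=\big(\mathcal L_0\rho_t-i[u^x_tJ_x+u^y_tJ_y,\rho_t]\big)dt+\tfrac g2\big(\{J_z,\rho_t\}-2\langle J_z\rangle_{\rho_t}\rho_t\big)dW_t,\\
dY_t&=g\langle J_z\rangle_{\rho_t}dt+dW_t .
\end{aligned}\tag{1}
$$
Here $\mathcal L_0=-i[H,\cdot]+M\mathcal D[J_z]$ and $g=2\sqrt{\eta M}$, where $M$ is the measurement strength and $\eta$ the efficiency. The probe is always on. For $N=1$ and $u^x=0$, this is the plant of [7].

A *controller* is a bounded process $u$ that depends causally on $Y$ and on an independent random seed. As usual [22], $\rho_t=\varsigma_t/\mathrm{Tr}\,\varsigma_t$, where
$$d\varsigma_t=\big(\mathcal L_0\varsigma_t-i[u^x_tJ_x+u^y_tJ_y,\varsigma_t]\big)dt+\tfrac g2\{J_z,\varsigma_t\}dY_t\tag{2}$$
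and $Y$ is a Wiener process under a reference probability $\mathbb Q$. The physical probability has density $\mathrm{Tr}\,\varsigma_t$, so that $\mathbb E\rho_t=\mathbb E_{\mathbb Q}\varsigma_t$.

The controller knows $N$ and four positive numbers $\Omega,M_-,M_+,\eta_-$ such that
$$|\omega_k|\le\Omega,\qquad M_-\le M\le M_+,\qquad\eta_-\le\eta\le1 .$$
These give positive bounds $g_-\le g\le g_+$. Unless stated otherwise, constants $C,c>0$ depend only on these four numbers.

The target $\boldsymbol\rho_\uparrow$ is the state with all spins up. The *polarization* is $2\langle J_z\rangle/N$, and the number of spins down is
$$\mathcal N=\sum_ks_k^-s_k^+=N/2-J_z .$$
The infidelity satisfies $1-\mathrm{Tr}(\rho\boldsymbol\rho_\uparrow)\le\langle\mathcal N\rangle_\rho$.

The controller is also given $\delta\in(0,2\Omega]$ and $\mu\in\{1,\dots,N\}$, which enter the following hypothesis.

**H:** each cell $[j\delta,(j+1)\delta)$, $j\in\mathbb Z$, contains the frequencies of at most $\mu$ spins.

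Let $P_\delta$ be the number of pairs $k<l$ with $|\omega_k-\omega_l|<\delta$. The frequencies are *$\delta$-separated* if $P_\delta=0$. In that case **H** holds with $\mu=1$, and $N\le4\Omega/\delta$.

## III. Basic tools

### A. Collective operations

We first allow *pulses*, that is, instantaneous global rotations. They are replaced by bounded controls in the proof of Theorem 2. A channel is *collective* if its Kraus operators belong to the algebra generated by $J_x,J_y,J_z$.

A *reading* of duration $\tau$ consists of waiting for $\tau/2$, applying $e^{-i\pi J_y}$, waiting for $\tau/2$, and applying $e^{i\pi J_y}$. Its output $y$ is the first increment of $Y$ minus the second. The pulse reverses both $H$ and $J_z$, and these operators commute. Hence $H$ cancels exactly, and (2) gives
$$\rho\mapsto B_y\,e^{(1-\eta)M\tau\mathcal D[J_z]}(\rho)\,B_y,\qquad B_y=\exp\big(gyJ_z/2-g^2\tau J_z^2/4\big),\tag{3}$$
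where $y$ is a centered Gaussian of variance $\tau$ under $\mathbb Q$.

Under the physical probability, the *value* $y/\tau$ of the reading is $gm+\xi$. Here $m$ is the eigenvalue of $J_z$, which the reading preserves, and $\xi$ is an independent centered Gaussian of variance $1/\tau$. Conjugation by pulses gives readings of $J_x$ and $J_y$.

A reading whose output is discarded is a rotation about $z$ by a Gaussian angle of variance $M\tau$. By the Fourier series of the wrapped Gaussian, it is within $Ce^{-M\tau/2}$ of the uniform average over such rotations. We call this average the *twirl*.

Fix any guess $\hat M\in[M_-,M_+]$ and set
$$\lambda=\hat M^{1/2},\qquad\gamma_\pm=\tfrac12(M+\lambda^2\pm\lambda g)\ge0,\qquad\mathcal P=\gamma_+\mathcal D[J_+]+\gamma_-\mathcal D[J_-].$$

**Lemma 1.** *Let $0<\alpha\le1$. The channels $e^{t\mathcal P}$ and $e^{t(\mathcal L_0+\alpha\mathcal P)}$ can be realized with error $\zeta$ in time at most $3t$, using a number of pulses polynomial in $N$, $t$ and $1/\zeta$.*

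*Proof.* Let $(E,F)$ be $(J_x,-J_y)$ or $(J_y,J_x)$. Read $E$ for a time $\tau\le N^{-2}$, then apply $e^{-i\lambda yF}$. Expanding (3) and averaging over $y$ gives the channel $1+\tau\mathcal P_{E,F}+O(\tau^2N^4)$, where
$$\mathcal P_{E,F}\rho=M\mathcal D[E]\rho+\lambda^2\mathcal D[F]\rho-\tfrac i2\lambda g[F,\{E,\rho\}].\tag{4}$$
The two generators sum to $\mathcal P$, because
$$\mathcal D[J_+]+\mathcal D[J_-]=2\mathcal D[J_x]+2\mathcal D[J_y],$$
$$(\mathcal D[J_+]-\mathcal D[J_-])\rho=i[J_y,\{J_x,\rho\}]-i[J_x,\{J_y,\rho\}].$$
Alternating the two steps realizes $e^{t\mathcal P}$ with error $Ct\tau N^4$. For the second channel, use steps of duration $\alpha\tau$ and insert a free evolution of duration $\tau$ after each pair. ∎

Decompose the Hilbert space by total spin as $\bigoplus_S\mathbb C^{2S+1}\otimes\mathcal M_S$, with projections $\Pi_S$. We also write $S$ for the operator $\sum_SS\,\Pi_S$. Let $\Pi$ be the projection onto $\ker(S-J_z)$. The *reset* is the collective channel
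$$\Phi(\rho)=\bigoplus_S|S,S\rangle\langle S,S|\otimes\mathrm{Tr}_{\mathbb C^{2S+1}}(\Pi_S\rho\Pi_S).$$
It prepares the highest level in every spin-$S$ block at once.

**Lemma 2.**

*(a) If $\Lambda$ is collective and $\sigma=\Lambda(\rho)$ commutes with $J_z$, then $\|\sigma-\Phi(\rho)\|_1\le4\langle1-\Pi\rangle_\sigma^{1/2}$.*

*(b) For $0<\zeta\le1/2$, the reset can be realized with error $\zeta$ in time $C\log^2(1/\zeta)$, using a number of pulses polynomial in $N$ and $1/\zeta$.*

*Proof.* (a) The range of $\Phi^*$ commutes with all $J_a$, so it is fixed by $\Lambda^*$. Thus $\Phi(\sigma)=\Phi(\rho)$. The operator $\Pi\sigma\Pi$ commutes with $J_z$, which equals $S$ on its support. It is therefore fixed by $\Phi$, and
$$\|\sigma-\Phi(\sigma)\|_1\le2\|\sigma-\Pi\sigma\Pi\|_1 .$$
Now apply the Cauchy–Schwarz inequality to both terms of $\sigma-\Pi\sigma\Pi=(1-\Pi)\sigma+\Pi\sigma(1-\Pi)$.

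(b) A *trial* consists of $e^{t_0\mathcal P}$, with $t_0=2/(\lambda g_-)$, followed by a reading of duration $t_1$. The adjoints of these operations preserve the functions of $(S,J_z)$. The law of the readings and of the levels is therefore that of a classical Markov chain.

In this chain $S$ is constant. The variable $d=S-m$ jumps from $d$ to $d-1$ at rate $\gamma_+d(2S+1-d)$, and from $d-1$ to $d$ at rate $\gamma_-d(2S+1-d)$. The stationary weights $\pi_d$ are proportional to $(\gamma_-/\gamma_+)^d$. By the passage time formula for birth and death chains, the mean time to reach $d=0$ is at most
$$\sum_{d=1}^{2S}\frac{1}{(1-\gamma_-/\gamma_+)\,\gamma_+d(2S+1-d)}\le\frac1{\lambda g}.$$
By reversibility, a chain started at $0$ is at $0$ with probability at least $\pi_0\ge\lambda g/\gamma_+$ at every time. This is also clear when $\gamma_-=0$. Hence, whatever the past, a trial ends with $m=S$ with probability at least $\lambda g/(2\gamma_+)\ge c$.

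Perform $R$ trials and let $v_*$ be the largest value read. Then perform at most $R$ further trials, stopping at the first value that is at least $v_*-g_-/2$. Suppose that all reading errors are smaller than $g_-/4$ and that each batch contains a trial with $m=S$. Then $|v_*-gS|<g_-/4$, and the procedure stops with $m=S$. Its failure probability is thus at most
$$2(1-c)^R+4Re^{-g_-^2t_1/32}.$$
Take $R$ and $t_1$ of order $\log(1/\zeta)$, append a twirl, and apply (a). Finally, realize the twirl by a discarded reading and each $e^{t_0\mathcal P}$ by Lemma 1. ∎

### B. A scale of operator classes

Assume **H**. Label each spin by a pair $(j,e)$, where $j$ is its cell and $e\in\{1,\dots,\mu\}$. Set $s^\pm_{j,e}=0$ for unused labels.

Fix offsets $p_1,\dots,p_r\in\mathbb Z$, labels $e_1,\dots,e_r$ and signs $\epsilon_1,\dots,\epsilon_r$, with repetitions allowed. They define the words
$$w_j=s^{\epsilon_1}_{j+p_1,e_1}\cdots s^{\epsilon_r}_{j+p_r,e_r},\qquad j\in\mathbb Z .$$
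At most $N$ of these words are nonzero, and each has norm at most one.

**Definition 1.** An *atom* of length $r$ and charge $q=\sum_i\epsilon_i$ is an operator $\sum_ja_jw_j$ with $|a_j|\le1$. We write $Z\in\mathcal C(r,q,z)$ if $Z$ is a finite linear combination of atoms of length $r$ and charge $q$ whose coefficients have absolute values summing to at most $z$.

Operators of charge zero commute with $J_z$, and taking adjoints reverses the charge.

If $q>0$, some pair $(p,e)$ occurs more often with sign $+$ than with sign $-$. Then $w_j$ vanishes on vectors in which spin $(j+p,e)$ is up. Consequently,
$$\sum_jw_j^*w_j\le\sum_js^-_{j+p,e}s^+_{j+p,e}\le\mathcal N\qquad(q>0).\tag{5}$$

**Lemma 3.** *Let $Z\in\mathcal C(r,q,z)$ and $Z'\in\mathcal C(r',q',z')$. Then $\|Z\|\le Nz$. If $q>0$, then $|Z|\le z\sqrt{N\langle\mathcal N\rangle}$ in every state. Moreover,*
$$[Z,Z']\in\mathcal C(r+r',q+q',2rr'zz'),\qquad[J_\pm,Z]\in\mathcal C(r+1,q\pm1,2rz).$$

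*Proof.* It suffices to treat atoms. The first bound is immediate, and the second follows from (5) and the Cauchy–Schwarz inequality.

The words $w_j$ and $w'_{j+h}$ commute unless $h=p_i-p'_{i'}$ for some $i,i'$. Each of these at most $rr'$ values of $h$ contributes two atoms to the commutator. Likewise, $[J_\pm,w_j]$ is the sum of $[s^\pm_{j+p,e},w_j]$ over the at most $r$ distinct pairs $(p,e)$ in the word. ∎

Put $\mathcal A=i[H,\cdot]$. The next estimate shows that averaging along the free evolution costs only a factor $\log N$.

**Lemma 4.** *For $Q\in\mathcal C(r,1,z)$, define*
$$\mathcal R(Q)=\int_0^\infty e^{-\delta s}e^{s\mathcal A}(Q^*Q)\,ds .$$
*Then $\mathcal A\mathcal R(Q)=\delta\mathcal R(Q)-Q^*Q$. With an absolute constant $C$,*
$$\mathcal R(Q)\in\mathcal C\big(2r,0,Crz^2\delta^{-1}\log N\big),\qquad0\le\mathcal R(Q)\le Crz^2\delta^{-1}\mathcal N .$$

*Proof.* The identity follows by integration by parts.

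A nonzero word of charge one satisfies $\mathcal Aw_j=i\nu_jw_j$, where $\nu_j=\sum_i\epsilon_i\omega_{j+p_i,e_i}$ and
$$\Big|\nu_j-\delta\Big(j+\sum_i\epsilon_ip_i\Big)\Big|\le r\delta .$$
Consider two atoms in the decomposition of $Q$, with words $w_j$ and $w'_j$. There is an integer $h_0$ such that, for all $j$ and $h$,
$$|\delta-i(\nu'_{j+h}-\nu_j)|\ge\delta d_h,\qquad d_h:=\max\{1,|h-h_0|-2r\}.$$
The integral multiplies $w_j^*w'_{j+h}$ by $(\delta-i(\nu'_{j+h}-\nu_j))^{-1}$. For fixed $h$, the sum over $j$ is therefore $(\delta d_h)^{-1}$ times an atom. At most $N^2$ values of $h$ occur, and over them $\sum_hd_h^{-1}\le Cr\log N$. This proves the class estimate.

The integrand is positive, so
$$0\le\mathcal R(Q)\le\int_{\mathbb R}e^{-\delta|s|}e^{s\mathcal A}(Q^*Q)\,ds .$$
The last integral multiplies $w_j^*w'_{j+h}$ by a number in $[0,2/(\delta d_h^2)]$. By (5), $\sum_j|\langle w_j^*w'_{j+h}\rangle|\le\langle\mathcal N\rangle$ for each $h$. Since $\sum_hd_h^{-2}\le Cr$, the operator bound follows. ∎

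## IV. Feedback stabilization of quantum spin-½ ensembles

We first isolate a property shared by collective decay and the reset. We then derive a Lyapunov operator from it, construct the controller, and prove the lower bounds.

**Definition 2.** A linear map $\mathcal K$ that preserves Hermitian operators is *$K$-dissipative* on a set of states if, in each of these states,

(i) $\langle\mathcal K\mathcal N\rangle\le-|J_+|^2$;

(ii) for every Hermitian $X\in\mathcal C(r,0,x)$,
$$|\langle\mathcal KX\rangle|\le K|J_+|\,\big|[J_+,X]\big|+Kr^3x\big(|J_+|^2+\langle\mathcal N\rangle\big).$$

For $b>0$, let $\mathcal S_b$ be the set of states that commute with $J_z$ and are supported on $\{J_z\ge bN\}$. It is invariant under $\Phi$, $e^{t\mathcal L_0}$ and $e^{t\mathcal D[J_+]}$.

**Lemma 5.** *The map $\mathcal D[J_+]^*$ is $1$-dissipative on all states. The map $N(\Phi^*-1)$ is $K$-dissipative on $\mathcal S_b$, where $K$ depends only on $b$.*

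*Proof.* The first claim follows from $\mathcal D[J_+]^*\mathcal N=-J_-J_+$ and from the following estimate, valid for Hermitian $Z$:
$$|\langle\mathcal D[J_+]^*Z\rangle|=|\mathrm{Re}\langle J_-[J_+,Z]\rangle|\le|J_+|\,\big|[J_+,Z]\big| .\tag{6}$$

For the second claim, put $D=S-J_z$. Then $(\Phi^*-1)\mathcal N=-D$ and $J_-J_+=D(S+J_z+1)$. On $\{J_z\ge bN\}$ this gives
$$2bND\le J_-J_+\le ND,$$
which proves (i).

To prove (ii), let $\rho\in\mathcal S_b$, and use a subscript $t$ for the state $e^{t\mathcal D[J_+]}\rho$. Since $\frac d{dt}\langle D\rangle_t=-|J_+|_t^2$, we have $\langle D\rangle_t\le e^{-2bNt}\langle D\rangle_0$. By Lemma 2(a), this state converges to $\Phi(\rho)$. Moreover,
$$L:=\int_0^\infty|J_+|_t\,dt\le\frac{K_0}N|J_+|_0,\qquad K_0=(2b^3)^{-1/2}.\tag{7}$$

Set $Q=[J_+,X]$, $Q'=[J_+,Q]$ and $\beta=2r(r+1)^2x\le8r^3x$. Let $n=\langle\mathcal N\rangle_0$, so that $\langle\mathcal N\rangle_t\le n$. Lemma 3 gives
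$$\|Q'\|\le2N\beta,\qquad\|[J_+,Q^*]\|\le2N\beta,\qquad\|[Q,Q^*]\|\le2N\beta^2,$$
$$|Q'|_t\le2\beta\sqrt{Nn},\qquad\big|[Q,Q']\big|_t\le8\beta^2\sqrt{Nn}.$$
Using $QQ^*=Q^*Q+[Q,Q^*]$ and then $QQ'=Q'Q+[Q,Q']$, we obtain
$$|Q^*Q'|_t\le|QQ'|_t+\|[Q,Q^*]\|^{1/2}|Q'|_t\le2N\beta|Q|_t+11N\beta^2\sqrt n .$$
Since $[J_+,Q^*Q]=[J_+,Q^*]Q+Q^*Q'$, it follows that
$$\big|[J_+,Q^*Q]\big|_t\le4N\beta|Q|_t+11N\beta^2\sqrt n\le12N\beta h_t,$$
where $h_t=(|Q|_t^2+\beta^2n)^{1/2}$.

Apply (6) to $Z=Q^*Q$. This gives $\frac d{dt}h_t^2\le12N\beta|J_+|_th_t$, and hence $h_t\le h_0+6N\beta L$. Next apply (6) to $Z=X$, integrate in time, and use (7):
$$N|\langle\Phi^*X-X\rangle_0|\le NL\sup_th_t\le K_0|J_+|_0\big(|Q|_0+\beta\sqrt n+6K_0\beta|J_+|_0\big).$$
This implies (ii). ∎

Condition (i) alone gives no decay on the exponentially large kernel of $J_+$. The following theorem shows that the frequency dispersion supplies the missing decay.

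**Theorem 1.** *Assume **H**, and let $\mathcal K$ be $K$-dissipative on a set of states, with $K\ge1$. There are $\theta_0,C>0$, depending only on $K$, with the following property. If $\kappa>0$ and*
$$\theta:=\kappa\mu^2\delta^{-1}\log N\le\theta_0,$$
*then there is a Hermitian operator $V$, commuting with $J_z$, such that*
$$\pm(V-\mathcal N)\le C\theta\mathcal N\le\tfrac12\mathcal N,\qquad\big\|[J_\mp,[J_\pm,V-\mathcal N]]\big\|\le C\theta N,\tag{8}$$
*and, in every state of the given set,*
$$\langle(\mathcal A+\kappa\mathcal K)V\rangle\le-\tfrac\kappa4\langle\mathcal N\rangle+\tfrac\kappa2P_\delta .\tag{9}$$

*Proof.* We construct $V=\mathcal N+\sum_{n\ge0}X_n$. The term $X_0$ exchanges half of the dissipation $J_-J_+$ for $\mathcal N$. Each later term cancels the leading error produced by its predecessor.

*The first corrector.* Let
$$X_0=\frac\kappa2\sum_{k,l:\,|\omega_k-\omega_l|\ge\delta}\frac{s_l^-s_k^+}{i(\omega_k-\omega_l)} .$$
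This operator is Hermitian. Since $\|s_l^-s_k^++s_k^-s_l^+\|=1$ for $k\ne l$,
$$\mathcal AX_0\le\tfrac\kappa2(J_-J_+-\mathcal N+P_\delta).\tag{10}$$
Group the terms of $X_0$ by their two labels and by the difference $h$ of their cells. Each group is an atom multiplied by $\kappa/(2\delta\max\{1,|h|-1\})$, and at most $N^2$ values of $h$ occur. Hence $X_0\in\mathcal C(2,0,C_0\theta)$ for an absolute constant $C_0$. By (5) and the Cauchy–Schwarz inequality, $\pm X_0\le C_0\theta\mathcal N$.

*The iteration.* Define
$$Q_n=[J_+,X_n],\qquad X_{n+1}=2^{n+1}K^2\kappa\,\mathcal R(Q_n).$$
We claim that $X_n\in\mathcal C(r_n,0,x_n)$, where $r_n=2^{n+2}-2$ and $x_n=C_0\theta\,16^{-n}$.

If this holds for $n$, then $Q_n\in\mathcal C(r_n+1,1,2r_nx_n)$ by Lemma 3. Lemma 4 gives a constant $C_1=C_1(K)$ such that
$$X_{n+1}\in\mathcal C(r_{n+1},0,C_1\theta16^nx_n^2),\qquad0\le\delta X_{n+1}\le C_1\kappa16^nx_n^2\,\mathcal N .\tag{11}$$
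The induction closes as soon as $16C_0C_1\theta^2\le1$.

The series defining $V$ therefore converges in norm, and
$$\sum_nr_n^3x_n\le C\theta,\qquad0\le\delta\sum_nX_{n+1}\le C\kappa\theta^2\mathcal N .\tag{12}$$
These bounds, Lemma 3 and $\kappa/\delta\le\theta/\log2$ prove (8) for small $\theta_0$.

*The drift.* By Lemma 4,
$$\langle\mathcal AX_{n+1}\rangle=\delta\langle X_{n+1}\rangle-2^{n+1}K^2\kappa|Q_n|^2 .$$
By (ii) and Young's inequality,
$$\langle\mathcal KX_n\rangle\le2^{n+1}K^2|Q_n|^2+2^{-n-3}|J_+|^2+Kr_n^3x_n\big(|J_+|^2+\langle\mathcal N\rangle\big).$$
The terms containing $|Q_n|^2$ cancel in $\langle\mathcal AX_{n+1}+\kappa\mathcal KX_n\rangle$. Sum over $n$, and use $\mathcal A\mathcal N=0$, condition (i), (10) and (12). We get
$$\kappa^{-1}\langle(\mathcal A+\kappa\mathcal K)V\rangle\le-\big(\tfrac14-C\theta\big)|J_+|^2-\big(\tfrac12-C\theta\big)\langle\mathcal N\rangle+\tfrac12P_\delta .$$
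This gives (9) for small $\theta_0$. ∎

Suppose that a trajectory stays in the given set and satisfies $\frac d{dt}\langle V\rangle=\langle(\mathcal A+\kappa\mathcal K)V\rangle$. Then (8), (9) and Gronwall's inequality give
$$\langle\mathcal N\rangle_t\le3e^{-\kappa t/6}\langle\mathcal N\rangle_0+6P_\delta .\tag{13}$$

**Remark 1.** In particular, (13) applies to the collective decay equation $\dot\rho=-i[H,\rho]+\kappa\mathcal D[J_+]\rho$. For $\delta$-separated frequencies and $\kappa\le\theta_0\delta/\log N$, every many-body state relaxes at a rate of at least one sixth of the single-spin rate.

We can now prove the main result.

**Theorem 2.** *Let $0<\varepsilon\le1/2$ and $\ell=\log(N/\varepsilon)$. There is a controller, depending only on $N,\delta,\mu,\varepsilon,\Omega,M_\pm,\eta_-$, with the following properties. Its amplitude is bounded by a polynomial in $N$, $1/\delta$ and $1/\varepsilon$. It vanishes after a deterministic time*
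$$T\le C\big(\mu^2\delta^{-1}\ell\log N+N\ell^3\big).$$
*For every initial state, and all parameters within the known bounds that satisfy **H**,*
$$\mathbb E\langle\mathcal N\rangle_{\rho_t}\le\varepsilon+16P_\delta\qquad(t\ge T).$$
*In particular, for $\delta$-separated frequencies and $\mu=1$, the mean infidelity is at most $\varepsilon$ after time $C\delta^{-1}\log^3(N/\varepsilon)$.*

*Proof.* The estimate is trivial if $P_\delta>N/16$, so assume $P_\delta\le N/16$. Put $\zeta=c\varepsilon/(N^2\ell)$ with $c$ small, so that $\log(1/\zeta)\le C\ell$. We describe two stages in terms of ideal operations, and then realize them.

*Stage 1: reaching a positive polarization.* Let $\alpha=c_1\delta/(\mu^2\log N)$ with $c_1$ small, and evolve with $\mathcal L_0+\alpha\mathcal P$. Set $\kappa=\alpha\lambda g$ and $\bar n=\gamma_-/(\lambda g)\le C$. On observables that commute with $J_z$, the adjoint generator equals
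$$\mathcal A+\kappa\mathcal D[J_+]^*+\kappa\bar n\mathcal E,\qquad\mathcal E=-\tfrac12\big([J_-,[J_+,\cdot]]+[J_+,[J_-,\cdot]]\big).$$
Note that $\mathcal E\mathcal N=2J_z$. Take $V$ from Theorem 1 with $\mathcal K=\mathcal D[J_+]^*$, for which $\theta=c_1\lambda g$. By (8) and (9),
$$\frac d{dt}\langle V\rangle\le\kappa\Big(-\frac14\langle\mathcal N\rangle+\frac N{32}+2\bar n\langle J_z\rangle+C\theta N\Big).$$
The quantity $w=\frac12-\langle V\rangle/N$ differs from $\langle J_z\rangle/N$ by at most $C\theta$. For $c_1$ small, we obtain
$$\dot w\ge\kappa\big(\tfrac1{16}-(\tfrac14+2\bar n)w\big).$$
Decreasing $c_1$ if necessary, there is a constant $p>0$ such that $\langle J_z\rangle\ge2pN$ after time $C/\alpha$, from every initial state. As $J_z\le N/2$, the levels $m\ge pN$ then have probability at least $2p$.

Now read $J_z$ for a time $C\ell$, and accept if the value is at least $g_-pN/2$. Otherwise repeat the evolution and the reading, making at most $C\ell$ attempts in all. Suppose that the reading error is at most $g_-p/4$. Then every level $m\ge pN$ is accepted, and acceptance implies $m\ge bN$, where $b=g_-p/(4g_+)$.

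After a final twirl, the mean state is therefore within $\zeta$ of $\mathcal S_b$, provided that the constants in the durations and in the number of attempts are large enough. This stage lasts at most $C\ell(\alpha^{-1}+\ell)$.

*Stage 2: removing the remaining excitations.* Let $K$ be the constant of Lemma 5 for this $b$. Now set $\kappa=\theta_0(K)\delta/(\mu^2\log N)$. Let the system evolve freely for a total time
$$t_2=6\kappa^{-1}\log(12N/\varepsilon).$$
Interrupt it by a reset at each ring of a Poisson clock of rate $\kappa N$. The clock is paused during resets.

The mean state has generator $\mathcal L_0+\kappa N(\Phi-1)$, which preserves $\mathcal S_b$. By Lemma 5 and (13), an initial state in $\mathcal S_b$ ends with
$$\langle\mathcal N\rangle\le\varepsilon/4+6P_\delta .$$
The mean number of resets is $\bar R=6N\log(12N/\varepsilon)$. Switch the controller off if their number exceeds $e^2\bar R$. This event has probability at most $e^{-\bar R}\le\varepsilon/(12N)$.

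*Realization.* Realize each reset by Lemma 2, each evolution of Stage 1 by Lemma 1, and the twirl by a discarded reading, all with error $\zeta$. There are at most $CN\ell$ replacements. Their errors add, because channels contract the trace norm of the joint state of the spins and the classical memory. As $\|\mathcal N\|=N$, these errors and the error at the end of Stage 1 change the final mean of $\mathcal N$ by at most $CN^2\ell\zeta\le\varepsilon/4$. The resets take a total time of at most $CN\ell^3$.

The number of pulses is bounded by a polynomial in $N$, $1/\delta$ and $1/\varepsilon$. Each pulse is a product of three rotations about the $x$ and $y$ axes. Perform these at amplitude $U$, ignoring the record meanwhile. A pulse then takes time at most $3\pi/U$, and has error at most $CN^2/U$ by Duhamel's formula. A polynomially large $U$ makes the added time at most one and the added error in $\langle\mathcal N\rangle$ at most $\varepsilon/4$.

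Finally, set $u=0$, which leaves $\mathbb E\langle\mathcal N\rangle$ constant. The last assertion follows from $N\le4\Omega/\delta$. ∎

To obtain convergence as $t\to\infty$, we let the controller recognize the top level. For this we assume a calibration of $g$ of the same order as the parameter condition in [8, Lemma 4.6]. Let $d_B$ denote the Bures distance.

**Corollary 1.** *Suppose that the frequencies are $\delta$-separated, and that the controller knows $\hat g$ with $|g-\hat g|\le\hat g/(2N)$. There is a controller of amplitude polynomial in $N$ and $1/\delta$ such that, from every initial state,*
$$\mathbb E\big(1-\mathrm{Tr}(\rho_t\boldsymbol\rho_\uparrow)\big)\le C\exp\Big(-\frac{c\,\delta t}{\log^3N}\Big),\qquad\limsup_{t\to\infty}\frac1t\log d_B(\rho_t,\boldsymbol\rho_\uparrow)\le-\eta M\quad a.s.$$

*Proof.* Run the controller of Theorem 2 with $\varepsilon=1/2$, for a time $T_0=C\delta^{-1}\log^3N$. Then wait with $u=0$ until $Y_t-\hat g(N-1)t/2$ falls $2/\hat g$ below its value at the start of the wait. If this happens, repeat the cycle.

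During a wait, the record is a mixture of Wiener processes with drifts $gm$, weighted by the populations of the levels. The monitored process has drift $v\ge\hat g/4$ if $m=N/2$, and $v\le-\hat g/4$ otherwise. Given $m$, the duration $\sigma$ of the wait satisfies
$$\mathbb E(e^{a\sigma};\sigma<\infty)=\exp\Big(-\frac2{\hat g}\big(v+\sqrt{v^2-2a}\big)\Big)\le e^{Ca}\,\mathbb P(\sigma<\infty)$$
for $0\le a\le\hat g^2/32$. The wait ends almost surely if $m<N/2$, and with probability at most $e^{-1}$ if $m=N/2$. Given the past, a cycle is therefore followed by another with probability at most $\frac12+\frac1{2e}<0.7$.

Let $T_*$ be the start of the last wait. Choose $a=c/T_0$ such that $0.7e^{a(T_0+C)}\le0.9$. Summing over the number of cycles gives $\mathbb Ee^{aT_*}\le C$. At any time during a wait, the conditional probability of a later restart is at least the current infidelity. Hence the mean infidelity at time $t$ is at most $\mathbb P(T_*>t)\le Ce^{-at}$.

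During the last wait, $Y_t/t\to gN/2$. By (2), the ratio of the population of level $m$ to that of the top level is at most $\exp(-g^2(N/2-m)^2t/2+o(t))$. Since $d_B^2$ is at most twice the infidelity and $g^2/4=\eta M$, the second claim follows. ∎

The second estimate is almost sure exponential stability in the sense of [7, Definition 1]. The controller need not leave the target fixed while a run is in progress.

We turn to the lower bounds. They hold for every amplitude and efficiency, even when the controller knows all the parameters.

**Theorem 3.** *Let $\rho_0=2^{-N}\mathbb 1$. For every controller, every $T\ge0$ and all $k\ne l$,*
$$\mathbb E\big(1-\mathrm{Tr}(\rho_T\boldsymbol\rho_\uparrow)\big)\ge\tfrac14-\tfrac12|\omega_k-\omega_l|\,T,\tag{14}$$
$$\mathbb E\langle J_x^2+J_y^2+J_z^2\rangle_{\rho_T}\le3N(2+\Omega T).\tag{15}$$
*Thus mean infidelity at most $1/8$ requires $T\ge1/(4\min_{k\ne l}|\omega_k-\omega_l|)$, and mean polarization $p$ requires $\Omega T\ge p^2N/12-2$.*

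*Proof.* If $Z$ commutes with $J_x,J_y,J_z$, then (1) gives
$$\tfrac d{dt}\mathbb E\langle Z\rangle=\mathbb E\langle\mathcal AZ\rangle .\tag{16}$$
Let $Z$ be the singlet projection of spins $k$ and $l$. Its initial mean is $1/4$, it annihilates the target, and $\|\mathcal AZ\|=|\omega_k-\omega_l|/2$. This proves (14).

For (15), we use the Fourier variable familiar from phase graphs in magnetic resonance [23]. Put $A_a(s)=\sum_ke^{i\omega_ks}s_k^a$, and define
$$f_t(s)=\sum_{a=x,y,z}\mathbb E|A_a(s)|^2_{\rho_t},\qquad f_t^\pm(s)=\tfrac12\mathbb E|A_\pm(s)|^2_{\rho_t}.$$
Then $f_t=f_t^++f_t^-+\mathbb E|A_z|^2$ and $f_0\equiv3N/4$. The left side of (15) is $f_T(0)$.

The operator $\sum_aA_a^*A_a$ is rotation invariant. Also, $\mathcal AA_\pm=\pm\partial_sA_\pm$ and $\mathcal AA_z=0$. So (16) gives a transport equation with speed at most one:
$$\partial_tf=\partial_s(f^+-f^-),\qquad|f^+-f^-|\le f .$$
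Let $\phi(s)=\min\{1,(\Omega s)^{-2}\}$ and $\phi_t(s)=\phi\big((|s|-T+t)_+\big)$. Since $\partial_t\phi_t=-|\partial_s\phi_t|$, integration by parts shows that $\int\phi_tf_t\,ds$ is nonincreasing. Hence
$$\int\phi f_T\,ds\le\frac{3N}4\Big(2T+\frac4\Omega\Big).$$

The de la Vallée Poussin kernel $h(s)=(\cos\Omega s-\cos2\Omega s)/(\pi\Omega s^2)$ has Fourier transform equal to one on $[-\Omega,\Omega]$. Thus $A_a(0)=\int h(s)A_a(s)\,ds$. Moreover, $|h|\le2\Omega\phi/\pi$, so $\int|h|\le8/\pi$. By the Cauchy–Schwarz inequality,
$$f_T(0)\le\frac{16\Omega}{\pi^2}\int\phi f_T\,ds\le\frac{24}{\pi^2}N(2+\Omega T).$$
This proves (15). The last assertion follows from $(\mathbb E\langle J_z\rangle)^2\le f_T(0)$. ∎

## V. Examples

We first consider a randomly broadened line, where close pairs of frequencies do occur.

**Proposition 1.** *Let the $\omega_k$ be independent samples of a density on $[-\Omega,\Omega]$ that is bounded by a known number $\varrho$. For $0<\varepsilon\le1/2$, the controller of Theorem 2 can be tuned to reach, from any initial state, mean polarization at least $1-36\varepsilon$ in time*
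$$C\varrho\,\varepsilon^{-1}N\log^4(N/\varepsilon).$$
*The mean includes the average over the frequencies.*

*Proof.* Take $\delta=\varepsilon/(\varrho N)$ and $\mu=\lceil\log_2N\rceil$. Then $\mathbb EP_\delta\le\binom N2\,2\varrho\delta\le\varepsilon N$. Each cell has probability at most $\varepsilon/N$, so **H** fails with probability at most
$$\binom N{\mu+1}\Big(\frac\varepsilon N\Big)^\mu\le\frac{N\varepsilon}{(\mu+1)!}\le\varepsilon .$$
Theorem 2 gives $\mathbb E\langle\mathcal N\rangle\le\varepsilon+16\varepsilon N+\varepsilon N\le18\varepsilon N$ in the stated time. ∎

By (15), this dependence on $N$ is optimal up to logarithms for each fixed $\varepsilon<1/36$.

The second example shows that a macroscopic polarization can be reached without strong pulses.

**Proposition 2.** *Suppose that the frequencies are $\delta$-separated. Fix $U>0$ and a guess $\hat M\in[M_-,M_+]$. For $0<\varepsilon\le1/2$, there is a controller with $|u|\le U$, of duration polynomial in $N$, $1/\delta$ and $1/\varepsilon$, after which, from any initial state,*
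$$\Big|\,\mathbb E\langle J_z\rangle-\frac N2\sqrt\eta\;\frac{2\sqrt{M\hat M}}{M+\hat M}\Big|\le\varepsilon .$$
*If $\eta=1$ and $\hat M=M$, the mean infidelity is at most $\varepsilon$.*

*Proof.* In this proof, constants may depend on $U$. The controller repeats cycles of length $2\tau$, with $\tau\le N^{-2}$. Put $a=c\tau\le1$ and $\chi(t)=\sqrt2\sin(2\pi t/\tau)$. A cycle consists of the following steps.

1. Draw $(E,F)$ uniformly among the four pairs $\pm(J_x,-J_y)$ and $\pm(J_y,J_x)$.
2. On $[0,\tau]$, apply the Hamiltonian $a\dot\chi F$ and compute $y=\int_0^\tau\chi\,dY$.
3. On $[\tau,2\tau]$, apply the Hamiltonian $a\lambda\bar yF/\tau$, where $\bar y$ is $y$ truncated to $[-1,1]$.

For small $c$, the amplitude is at most $U$.

In step 2, pass to the frame rotating with the control, which is trivial at times $0$ and $\tau$. In this frame, $J_z$ becomes $J_z(t)=\cos(a\chi)J_z+\sin(a\chi)E$, and $H$ rotates in the same way. Let $\mathcal L_0(t)$ be the rotated generator.

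For fixed $\tau$, regard the mean map $\Lambda_a$ of a cycle as a function of $a$. By (2) it is analytic, and it is even because of the random sign. Expand (2) to second order in iterated integrals. The purely stochastic terms have mean zero, and $\mathbb Q(\bar y\ne y)\le2e^{-1/(2\tau)}$. Uniformly for complex $|a|\le1$, we obtain
$$\Lambda_a=1+\tau\mathcal G_a+O(\tau^{3/2}N^3),$$
where $\mathcal G_a$ is the average over $(E,F)$ of
$$\mathcal L_0+a^2\lambda^2\mathcal D[F]+\frac1\tau\int_0^\tau\Big(\mathcal L_0(t)-\tfrac i2a\lambda g\chi(t)[F,\{J_z(t),\cdot\}]\Big)dt .$$
The mean of $\chi^2$ is one. So (4) gives $\mathcal G_a=\mathcal G+O(a^4N^2)$, where
$$\mathcal G=2\mathcal L_0+a^2\big(\tfrac12\mathcal P+\tfrac i2[H,\cdot]-M\mathcal D[J_z]\big).$$
For $0\le a\le1$, this is a Lindblad generator.

Apply the Schwarz lemma to the even function $\Lambda_a-\Lambda_0-\tau(\mathcal G_a-\mathcal G_0)$, and use $\Lambda_0=e^{2\tau\mathcal L_0}$. At $a=c\tau$, this yields
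$$\Lambda_a=e^{\tau\mathcal G}+O(a^2\tau^{3/2}N^3).$$
Run $C\ell/(a^2\tau)$ cycles, where $\ell=\log(N/\varepsilon)$. They realize $e^{t\mathcal G}$, with $t=C\ell/a^2$, up to an error $C\ell\tau^{1/2}N^3$.

It remains to analyze $\mathcal G$. We have
$$\mathcal P^*J_z=\lambda g(J_x^2+J_y^2)-(M+\hat M)J_z .$$
The operator $Z=\sum_{k\ne l}s_l^-s_k^+/(i(\omega_k-\omega_l))$ satisfies $\|Z\|\le N^2/\delta$ and $\mathcal AZ=J_x^2+J_y^2-N/2$. Therefore $\tilde J=J_z-a^2\lambda gZ/4$ obeys
$$\mathcal G^*\tilde J=\tfrac12a^2\big(\lambda gN/2-(M+\hat M)\tilde J+O(a^2N^4/\delta)\big).$$
At the final time, $\mathbb E\langle J_z\rangle$ thus differs from $\lambda gN/(2(M+\hat M))$ by at most
$$\varepsilon/2+Ca^2N^4/\delta+C\ell\tau^{1/2}N^4 .$$
An inverse polynomial choice of $\tau$ makes this at most $\varepsilon$. Since $\lambda g=2\sqrt{\eta M\hat M}$, the proof is complete. ∎

## VI. Conclusion

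We have determined, up to logarithmic factors, the time needed to polarize a spin-½ ensemble with one collective probe and one global field of polynomial amplitude. Complete polarization is governed by the smallest frequency gap. For a randomly broadened line with bounded density, a fixed partial polarization takes time nearly linear in $N$. These scalings are attained without knowing the initial state, the individual frequencies or the exact measurement parameters, and knowing them could save only logarithmic factors.

The proofs assume equal couplings, a calibrated control field, and no relaxation or interactions. We have not closed the logarithmic gap between Theorems 2 and 3. We also do not know whether complete polarization is possible in polynomial time when $\eta<1$ and the amplitude is independent of $N$.

## References

[1] V. P. Belavkin, Quantum stochastic calculus and quantum nonlinear filtering, *J. Multivariate Anal.* 42, 1992.

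[2] H. M. Wiseman and G. J. Milburn, Quantum theory of optical feedback via homodyne detection, *Phys. Rev. Lett.* 70, 1993.

[3] R. van Handel, J. K. Stockton and H. Mabuchi, Feedback control of quantum state reduction, *IEEE Trans. Automat. Control* 50, 2005.

[4] M. Mirrahimi and R. van Handel, Stabilizing feedback controls for quantum systems, *SIAM J. Control Optim.* 46, 2007.

[5] W. Liang, N. H. Amini and P. Mason, On exponential stabilization of N-level quantum angular momentum systems, *SIAM J. Control Optim.* 57, 2019.

[6] G. Cardona, A. Sarlette and P. Rouchon, Exponential stabilization of quantum systems under continuous non-demolition measurements, *Automatica* 112, 2020.

[7] W. Liang, N. H. Amini and P. Mason, On the robustness of stabilizing feedbacks for quantum spin-½ systems, arXiv:2004.05638.

[8] W. Liang, N. H. Amini and P. Mason, Robust feedback stabilization of N-level quantum spin systems, arXiv:2007.04211.

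[9] W. Liang and N. H. Amini, Model robustness for feedback stabilization of open quantum systems, arXiv:2205.01961.

[10] W. Liang, K. Ohki and F. Ticozzi, Exploring the robustness of stabilizing controls for stochastic quantum evolutions, arXiv:2311.04428.

[11] W. Liang and D. Dong, Stabilization of time-varying perturbed quantum systems via reduced filters, arXiv:2511.07949.

[12] L. Franceschetti and F. Ticozzi, Quantum feedback cooling without state filtering, arXiv:2603.06370.

[13] J.-S. Li and N. Khaneja, Ensemble control of Bloch equations, *IEEE Trans. Automat. Control* 54, 2009.

[14] K. Beauchard, P. S. Pereira da Silva and P. Rouchon, Stabilization for an ensemble of half-spin systems, arXiv:1007.1334.

[15] F. Chittaro and J.-P. Gauthier, Asymptotic ensemble stabilizability of the Bloch equation, arXiv:1704.02822.

[16] R. Budakian, H. J. Mamin, B. W. Chui and D. Rugar, Creating order from random fluctuations in small spin ensembles, *Science* 307, 2005.

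[17] A. Imamoğlu, E. Knill, L. Tian and P. Zoller, Optical pumping of quantum-dot nuclear spins, *Phys. Rev. Lett.* 91, 2003.

[18] H. Christ, J. I. Cirac and G. Giedke, Quantum description of nuclear spin cooling in a quantum dot, arXiv:cond-mat/0611438.

[19] E. L. Hahn, Spin echoes, *Phys. Rev.* 80, 1950.

[20] D. Abanin, W. De Roeck, W. W. Ho and F. Huveneers, A rigorous theory of many-body prethermalization for periodically driven and closed quantum systems, *Comm. Math. Phys.* 354, 2017.

[21] J. Sjöstrand, Wiener type algebras of pseudodifferential operators, *Séminaire Équations aux Dérivées Partielles*, École Polytechnique, 1994–1995.

[22] A. Barchielli and M. Gregoratti, *Quantum Trajectories and Measurements in Continuous Time: The Diffusive Case*, Springer, 2009.

[23] J. Hennig, Multiecho imaging sequences with low refocusing flip angles, *J. Magn. Reson.* 78, 1988.
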